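# Minimax Regret for Safe Reinforcement Learning via Optimistic Planning and On-Policy Cost Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular constrained Markov decision processes with unknown transitions and noisy rewards and costs, in which an expected-cost budget must be met in every episode. There are $S$ states, $A$ actions, and $K$ episodes of length $H$. The learner has a baseline policy whose cost is below the budget by a known gap $\Delta$. The largest attainable gap $\rho\ge\Delta$ is unknown. We give a polynomial-time algorithm that plays Markov policies and, with high probability, has no constraint violation and regret $\widetilde{\mathcal O}(H^{2.5}\sqrt{SAK}/\rho+H^5S^2A/(\Delta\rho))$. This improves the leading term of the best previous bounds by a factor of at least $\sqrt S$, and it improves their second term as well. If the learner may draw its policy at random before each episode, we reduce the second term to $H^4SA/(\Delta\rho)$. We prove a lower bound that matches both terms of the latter result, up to logarithmic factors, for every $K$. The algorithms replace uniformly pessimistic cost estimates with direct measurements of the cost of a rarely changing optimistic policy.

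## 1 Introduction

An agent that learns while driving a vehicle or allocating treatment cannot postpone safety until training is over. Safe reinforcement learning (RL) studies this situation, usually through a constrained Markov decision process (CMDP), where reward is maximized subject to a budget on expected cost (Altman, 1999). Guarantees for learning CMDPs come in three strengths.

The weakest bounds the *cumulative violation*, so that cheap episodes may compensate for expensive ones. For this criterion, Liu, Li and Yang (2025) obtained guarantees with the unconstrained rate $\sqrt{H^3SAK}$ as the statistical term. The second bounds the *hard violation*, which adds up only the excesses. Efroni et al. (2020) bounded both regret and hard violation by $\widetilde{\mathcal O}(H^2S\sqrt{AK})$. Neither criterion excludes unsafe episodes.

The strongest asks for *zero violation*, given a baseline policy with safety gap $\Delta$. Liu et al. (2021) obtained $\sqrt K$ regret in this setting, and Bura et al. (2022) improved the dependence on $S$. The DOPE+ algorithm of Yu et al. (2025) then reached the leading term $H^{2.5}S\sqrt{AK}/\Delta$. Recently, Zuo and Stradi (2026) replaced $\Delta$ in the leading term by the Slater margin $\rho$, and showed that $\sqrt K/\rho+1/(\Delta\rho)$ is the optimal dependence on $K$, $\Delta$ and $\rho$. Their algorithm, MA-OPS, draws a policy at random before each episode. It also covers adversarial rewards and several constraints, which we do not consider.

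All of these zero-violation bounds are at least linear in $S$, whereas unconstrained regret grows as $\sqrt S$. This leaves the following question.

> *What is the minimax regret of learning a CMDP when every episode must satisfy the constraint?*

**Our Contributions.** We answer the question up to logarithmic factors for mixture policies, and in the leading term for Markov policies. Table 1 gives a comparison.

- Our algorithm COPE plays Markov policies, as DOPE+ does, and has zero violation. It improves the two terms of the DOPE+ bound by factors of $\sqrt S\rho/\Delta$ and $S\rho/\Delta$ (Theorems 5 and 6).
- A variant that plays mixtures, COPE-Mix, improves the two terms of the MA-OPS bound by factors of $\sqrt{HS}$ and $HS^2$ in our setting (Theorem 7).
- A lower bound matches COPE-Mix jointly in $S,A,H,K,\Delta$ and $\rho$ (Theorem 8).

**Table 1.** Regret under zero violation, without logarithmic factors. The first two rows show leading terms only. All bounds are capped at $HK$.

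| Algorithm | Policies | Regret |
|---|---|---|
| OptPess-LP (Liu et al., 2021) | Markov | $H^3S^{1.5}\sqrt{AK}/\Delta$ |
| DOPE (Bura et al., 2022) | Markov | $H^3S\sqrt{AK}/\Delta$ |
| DOPE+ (Yu et al., 2025) | Markov | $H^{2.5}S\sqrt{AK}/\Delta+H^5S^3A/\Delta^2$ |
| MA-OPS (Zuo and Stradi, 2026) | mixture | $H^3S\sqrt{AK}/\rho+H^5S^3A/(\Delta\rho)$ |
| **COPE** | Markov | $H^{2.5}\sqrt{SAK}/\rho+H^5S^2A/(\Delta\rho)$ |
| **COPE-Mix** | mixture | $H^{2.5}\sqrt{SAK}/\rho+H^4SA/(\Delta\rho)$ |
| **Lower bound** | either | $H^{2.5}\sqrt{SAK}/\rho+H^4SA/(\Delta\rho)$ |

The earlier algorithms certify safety with cost bounds that hold for all policies at once, and this uniformity costs them a factor $\sqrt S$. We certify only the policies proposed by an optimistic planner. The planner changes its proposal $\widetilde{\mathcal O}(SAH)$ times, and $t$ episodes measure the cost of a proposal to accuracy about $H/\sqrt t$. The total measurement error is therefore about $H\sqrt{SAH\cdot K}$, which is the unconstrained minimax rate.

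Two further facts are needed. The proposals must have small excess cost without cancellation across episodes (Theorem 2). It must also be possible to interpolate between two policies with a Markov policy although the transitions are unknown (Theorem 4). Appendix A identifies the techniques taken from earlier work.

## 2 Problem Setting

We use the model of Yu et al. (2025). Let $\mathcal X=\mathcal S\times\mathcal A\times[H]$ and $D=|\mathcal X|=SAH$, and write $x=(s,a,h)$. The initial distribution $p$ is known. The transition laws $P_x$ and the mean reward and cost $f,g:\mathcal X\to[0,1]$ are unknown.

A visit to $x$ reveals a next state drawn from $P_x$, a reward $f(x)+\zeta^f$, and a cost $g(x)+\zeta^g$. The noise is drawn afresh at each visit, independently of the next state, from a law depending only on $x$. Each noise term satisfies $\mathbb Ee^{t\zeta}\le e^{t^2/4}$ for all real $t$.

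A *Markov policy* is given by probabilities $\pi(a\mid s,h)$. A *mixture policy* draws one of finitely many Markov policies before the episode and follows it throughout. In either case, $q^\pi(x)$ is the probability of visiting $x$, and $V^\pi(f)=\langle q^\pi,f\rangle$.

Given a budget $\bar C\in(0,H)$, let $\pi^*$ maximize $V^\pi(f)$ over Markov policies with $V^\pi(g)\le\bar C$. For policies $\pi_1,\dots,\pi_K$, define

$$
\mathrm{Regret}=\sum_{k=1}^K\big(V^{\pi^*}(f)-V^{\pi_k}(f)\big),\qquad
\mathrm{Violation}=\sum_{k=1}^K\big[V^{\pi_k}(g)-\bar C\big]_+ .
$$

**Assumption 1.** The learner is given a Markov policy $\pi_b$ and a number $\bar C_b<\bar C$ with $V^{\pi_b}(g)\le\bar C_b$.

The *baseline gap* is $\Delta=\bar C-\bar C_b$. The *Slater margin* is $\rho=\bar C-\min_\pi V^\pi(g)$, which the learner does not know.

It is convenient to work with normalized losses. Put

$$
\ell_f=\frac{1-f}{H},\qquad \ell_g=\frac gH,\qquad c=\frac{\bar C}H,\qquad \Delta_0=\frac\Delta H,\qquad \rho_0=\frac\rho H .
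$$

Let $J_f(\pi)=\langle q^\pi,\ell_f\rangle$ and $J_g(\pi)=\langle q^\pi,\ell_g\rangle$, both of which lie in $[0,1]$. A statement about $\ell$ or $J$ without a subscript applies to both losses. Define

$$
\mathrm{err}(\pi)=\max\{0,\ J_f(\pi)-J_f(\pi^*),\ J_g(\pi)-c\}.
$$

Fix $\delta\in(0,1)$ and let $L=\ln(20DK^3/\delta)$. The notation $\mathcal O$ hides absolute constants, and $\widetilde{\mathcal O}$ also hides powers of $L$. We write $P_xW$ for the mean of $W$ under $P_x$, and we set $1/0=\infty$.

## 3 Model Estimators

Section 3.1 describes how the data are organized. From these data we build an optimistic model that proposes policies (Section 3.2) and a monitoring model that combines them (Section 3.3). Section 3.4 outlines the proofs.

Throughout this section, the data come from arbitrary adaptively chosen Markov policies $\pi_1,\dots,\pi_K$, and $\eta\in[1/(8\sqrt K),1/8]$ is a fixed parameter.

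### 3.1 Epochs and Empirical Estimates

Let $n_k(x)$ be the number of visits to $x$ before episode $k$, rounded down to an element of $\{0,1,2,4,\dots\}$. An *epoch* is a maximal interval of episodes on which the vector $n_k$ is constant. The number of epochs is at most

$$T=1+D(1+\lfloor\log_2K\rfloor)=\mathcal O(DL).$$

We omit the index $k$ when the epoch is fixed.

Let $\widehat P_x$ and $\widehat\ell(x)$ be the empirical transition law and mean loss from the first $n(x)$ visits to $x$, with $\widehat\ell(x)$ clipped to $[0,1/H]$. When $n(x)=0$, take $\widehat P_x$ uniform and $\widehat\ell(x)=0$. Let $G_k$ be the total observed cost of episode $k$ divided by $H$, and let $w(t)=\sqrt{2L/t}$.

**Lemma 1.** *The good event $\mathcal E$ defined in Appendix B has probability at least $1-12DK^2e^{-L}\ge1-\delta$. On $\mathcal E$, every interval $I$ of episodes satisfies*

$$
\Big|\frac1{|I|}\sum_{k\in I}\big(G_k-J_g(\pi_k)\big)\Big|\le w(|I|).\tag{1}
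$$

### 3.2 An Optimistic Planner

The optimistic model charges one unit at the end of the episode, but lets the agent escape all later losses at $x$ with probability $b(x)=\min\{1,2L/(\eta n(x))\}$. For each loss, its value functions are

$$
\widehat W^\pi_{H+1}=1,\qquad
\widehat W^\pi_h(s)=\sum_a\pi(a\mid s,h)\Big[\widehat\ell(x)+(1-b(x))\widehat P_x\widehat W^\pi_{h+1}\Big].\tag{2}
$$

These functions and the bracketed action values lie in $[0,2]$. Set $\widehat J(\pi)=p\widehat W_1^\pi-1$.

Let $M=\lceil2H/\eta\rceil$, and let $\lambda_i=i/M$ for $0\le i\le M^2$. Let $\pi^{(i)}$ be the deterministic minimizer of $\widehat J_f+\lambda_i\widehat J_g$ obtained by backward induction with fixed tie-breaking. For $z=iM+j<M^3$ with $0\le j<M$, combine action probabilities state by state to form

$$
\pi[z]=(1-j/M)\,\pi^{(i)}+(j/M)\,\pi^{(i+1)},
$$

and put $\pi[M^3]=\pi^{(M^2)}$. Call $z$ *high* if $\widehat J_g(\pi[z])>c+6\eta$.

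If $0$ is high and $M^3$ is not, bisection finds a high index $z$ such that $z+1$ is not high, and the planner proposes $\pi^o=\pi[z]$. Otherwise it proposes $\pi^o=\pi[0]$. The proposal is computed once per epoch.

**Theorem 2.** *On $\mathcal E$, there are functions $\xi_k:\mathcal X\to[0,1]$ such that*

$$
\mathrm{err}(\pi_k^o)\le19\eta+4\langle q^{\pi_k^o},\xi_k\rangle\quad\text{for all }k,
\qquad\text{and}\qquad
\sum_{k=1}^K\langle q^{\pi_k},\xi_k\rangle=\mathcal O(DL^3/\eta).
$$

**Remark 3.** Theorem 2 needs only a feasible CMDP, not Assumption 1. Playing $\pi_k=\pi_k^o$ with $\eta=\min\{1/8,\sqrt{D/K}\}$ therefore gives regret and hard violation $\widetilde{\mathcal O}(\sqrt{H^3SAK})$. (For $K<64D$, this is the trivial bound $HK$.) This improves the bound of Efroni et al. (2020) by a factor $\sqrt{HS}$ for one constraint.

### 3.3 Blending Two Markov Policies

The monitoring model has an extra absorbing state $\dagger$, with a single action and no loss. Its kernel is

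$$
\bar P_x=(1-u(x))\widehat P_x+u(x)\mathbf 1_\dagger,\qquad u(x)=\min\{1,SL/n(x)\}.
$$

Let $\bar q^\pi$ be the occupancy measure on $\mathcal X$ in this model. For a tolerance $\theta\in(0,1]$, define the computable quantities

$$
\bar J(\pi)=\langle\bar q^\pi,\widehat\ell\rangle,\qquad U(\pi)=\langle\bar q^\pi,u\rangle,\qquad\kappa(\pi)=\frac{1000H\,U(\pi)}{\theta}.
$$

Thus $U(\pi)$ is the probability of reaching $\dagger$.

For Markov policies $\pi,\pi'$ and $\alpha\in[0,1]$, let $\mu=\mathrm{Blend}_\alpha(\pi,\pi')$ be the Markov policy with

$$
\mu(a\mid s,h)\propto\alpha\bar q^\pi(s,a,h)+(1-\alpha)\bar q^{\pi'}(s,a,h).
$$

Where the right side vanishes for every $a$, use $\alpha\pi+(1-\alpha)\pi'$. Induction on $h$ gives

$$
\bar q^\mu=\alpha\bar q^\pi+(1-\alpha)\bar q^{\pi'},\qquad\text{and hence}\qquad\kappa(\mu)=\alpha\kappa(\pi)+(1-\alpha)\kappa(\pi').\tag{3}
$$

The next theorem transfers this linearity, approximately, to the true model.

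**Theorem 4.** *On $\mathcal E$, the following hold in every epoch, simultaneously for all $\pi,\pi',\alpha,\theta$ and $\mu=\mathrm{Blend}_\alpha(\pi,\pi')$.*

*(a) $|J(\pi)-\bar J(\pi)|\le\theta+\kappa(\pi)$.*

*(b) $|J(\mu)-\alpha J(\pi)-(1-\alpha)J(\pi')|\le\min\{\alpha,1-\alpha\}\,\theta+\kappa(\mu)$.*

*(c) $\alpha\langle q^\pi,\xi\rangle\le4\langle q^\mu,\xi\rangle+\kappa(\mu)$ for every $\xi:\mathcal X\to[0,1]$.*

*Moreover, $\sum_{k=1}^KU_k(\pi_k)=\mathcal O(SDL^2)$.*

### 3.4 Proof Outline of Theorems 2 and 4

The proposal depends on the whole empirical model, so its value function at step $h+1$ is correlated with the transition estimates at step $h$. The correlation disappears once the counts and the index $z$ are fixed. The entire sequence of counts and indices can be written with $\widetilde{\mathcal O}(D)$ bits. A union bound over these sequences is too expensive for an individual $x$, but it is affordable for the *sum* of the normalized estimation errors over all $D$ triples. A total-variance inequality turns this into Theorem 2.

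For Theorem 4(b), the probability of a trajectory is the product of a policy factor and a transition factor. The failure of linearity is a mixed difference in these two factors. By Cauchy–Schwarz, it is bounded by a product of two Hellinger distances, one between policies and one between models.

With $\beta=\min\{\alpha,1-\alpha\}$, the resulting bound is $\mathcal O(\sqrt{\beta HU(\mu)}+U(\mu))$. The factor $\beta$ allows the square-root term to be absorbed by the safety margin of the blend. What remains is linear in $U$, so the extra factor $S$ in $u$ enters only the second term of the regret.

## 4 Algorithm

Calibrated Optimistic Policy Execution (COPE) uses the baseline to find an *anchor* $\pi^a$, a policy whose margin is comparable to $\rho$. When the anchor is known accurately, COPE blends it with the proposal $\pi^o$. The weight of the proposal is set from an upper bound $B_i$ on its cost, and this bound is refined from the observed costs of the blend.

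**Algorithm 1 (COPE).** Set $\eta=\min\{1/8,\sqrt{D/K}\}$. At the start of each epoch, do the following, and abandon the current step when the epoch ends.

1. Compute the proposal $\pi^o$.

2. For each $\sigma\in\{\Delta_0,2\Delta_0,4\Delta_0,\dots\}\cap(0,1]$, set $\theta=\sigma/100$ and test whether
$$\min_\pi\big(\bar J_g(\pi)-\kappa(\pi)\big)\le c-\sigma+\theta.$$
Keep the largest $\sigma$ that passes, its $\theta$ and $\kappa$, and a minimizer $\pi^a$. If none passes, play $\pi_b$ for the epoch.

3. If $\kappa(\pi^a)>\theta$, this is a *search epoch*. Play $\pi_b$ if $\kappa(\pi_b)>\Delta_0/2$. Otherwise play $\mathrm{Blend}_\alpha(\pi^a,\pi_b)$ with $\alpha=\Delta_0/(\Delta_0+6\kappa(\pi^a))$.

4. If $\kappa(\pi^a)\le\theta$, this is a *calibration epoch*. Set $B_0=\bar J_g(\pi^o)+\theta+\kappa(\pi^o)$. For blocks $i=0,1,2,\dots$, put
$$e_i=[B_i+\kappa(\pi^o)-c]_+,\qquad\alpha_i=\frac{\sigma}{\sigma+2e_i}.$$
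Play $\mu_i=\mathrm{Blend}_{\alpha_i}(\pi^o,\pi^a)$ for $2^i$ episodes. With $\bar G_i$ the average of their $G_k$, set
$$B_{i+1}=\min\Big\{B_0,\ \kappa(\pi^o)+\frac{\bar G_i+w(2^i)-(1-\alpha_i)(\bar J_g(\pi^a)-4\theta)}{\alpha_i}\Big\}.$$

Each minimization in Step 2 is an unconstrained planning problem. An epoch therefore requires $\mathcal O(L+\log(H/\Delta))$ dynamic programs.

If mixtures are allowed, interpolation is exact and the monitoring model is unnecessary.

**Algorithm 2 (COPE-Mix).** The subroutine $\mathrm{Run}(\nu,\sigma,\ell,N)$ starts a fresh planner with $\eta=\sqrt{D/N}$ and with $\ell$ in place of $\ell_f$. In each episode, it follows $\pi^o$ with probability $\alpha=\sigma/(\sigma+e)$ and follows $\nu$ otherwise.

An episode in which $\pi^o$ is selected is a *trial*. Only trials are passed to the planner, and the subroutine ends after $N$ trials. If the planner's current epoch has had $t$ trials, with average normalized cost $\bar G$, then

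$$e=1\quad\text{for }t=0,\qquad e=\min\{1,[\bar G+w(t)-c]_+\}\quad\text{for }t\ge1.$$

The algorithm has two phases and halts as soon as $K$ episodes have been played.

1. For $j=3,4,\dots$, execute $\mathrm{Run}(\pi_b,\Delta_0,\ell_g,N_j)$ with $N_j=4^jD$. Let $\nu_j$ be the uniform mixture of its $N_j$ trial policies, and let $\bar G^{(j)}$ be their average observed normalized cost. Set $\sigma_j=c-\bar G^{(j)}-w(N_j)$. Stop at the first $j$ with $\sigma_j\ge2^{-j}$.

2. Execute $\mathrm{Run}(\nu_j,\sigma_j,\ell_f,\max\{K,64D\})$.

## 5 Regret Analysis of COPE

We first state the guarantees. The upper bounds hold under Assumption 1 for all $K\ge1$.

**Theorem 5.** *On $\mathcal E$, and hence with probability at least $1-\delta$, COPE has $\mathrm{Violation}=0$.*

**Theorem 6.** *On the same event, COPE satisfies*

$$
\mathrm{Regret}=\mathcal O\Big(\frac{H^{2.5}\sqrt{SAK}}{\rho}L^3+\frac{H^5S^2A}{\Delta\rho}L^2\Big).
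$$

**Theorem 7.** *With probability at least $1-\delta$, COPE-Mix has $\mathrm{Violation}=0$ and*

$$
\mathrm{Regret}=\mathcal O\Big(\Big(\frac{H^{2.5}\sqrt{SAK}}{\rho}+\frac{H^4SA}{\Delta\rho}\Big)L^6\Big).
$$

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. Let $S\ge64$, $A\ge2$, $H\ge4\log_2S$, $K\ge1$, and $0<\Delta\le\rho\le H/8$. Consider any algorithm that plays Markov or mixture policies, possibly knowing $\rho$. There is a CMDP with baseline gap $\Delta$ and Slater margin $\rho$ on which, with probability at least $1/2$, either $\mathrm{Violation}>0$ or*

$$
\mathrm{Regret}\ge c_0\min\Big\{HK,\ \frac{H^{2.5}\sqrt{SAK}}{\rho}+\frac{H^4SA}{\Delta\rho}\Big\}.
$$

**Remark 9.** In the range of Theorem 8 and up to logarithmic factors, COPE-Mix is minimax optimal for every $K$, and COPE is minimax optimal for $K\ge H^5S^3A/\Delta^2$. Yu et al. (2025) left a gap of $H\sqrt S/\Delta$ between their leading term and the unconstrained lower bound. Taking $\rho=\Delta$ shows that the factor $H/\Delta$ is necessary and the factor $\sqrt S$ is not.

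Theorems 7 and 8 are proved in Appendices D and E. The rest of this section concerns COPE and assumes $\mathcal E$.

### 5.1 Constraint Violation Analysis

We prove Theorem 5. Applying Theorem 4(a) to a policy of minimum cost shows that every grid value $\sigma\le\rho_0$ passes the test in Step 2. Applying it also to $\pi^a$, we obtain

$$
\sigma\ge\max\{\Delta_0,\rho_0/2\},\qquad J_g(\pi^a)\le c-\sigma+2\theta+2\kappa(\pi^a).\tag{4}
$$

*Search epochs.* The baseline is safe by assumption. If the blend $\mu$ is played, Theorem 4(b), (3) and (4) give

$$
\begin{aligned}
J_g(\mu)-c&\le\alpha\big(-\sigma+3\theta+3\kappa(\pi^a)\big)+(1-\alpha)\big(-\Delta_0+\kappa(\pi_b)\big)\\
&\le3\alpha\kappa(\pi^a)-(1-\alpha)\Delta_0/2=0.
\end{aligned}
$$

*Calibration epochs.* Since $\kappa(\pi^a)\le\theta$, Theorem 4(b) gives

$$
|J(\mu_i)-\alpha_iJ(\pi^o)-(1-\alpha_i)J(\pi^a)|\le\alpha_i\kappa(\pi^o)+2(1-\alpha_i)\theta.\tag{5}
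$$

Theorem 4(a) gives $|J_g(\pi^a)-\bar J_g(\pi^a)|\le2\theta$ and $B_0\ge J_g(\pi^o)$. Together with (1), this shows that every completed block satisfies

$$
|\bar G_i-(1-\alpha_i)\bar J_g(\pi^a)-\alpha_iJ_g(\pi^o)|\le w(2^i)+\alpha_i\kappa(\pi^o)+4(1-\alpha_i)\theta.\tag{6}
$$

Hence $B_i\ge J_g(\pi^o)$ for every $i$. By (4) and (5),

$$
J_g(\mu_i)-c\le\alpha_ie_i+(1-\alpha_i)(-\sigma+6\theta)\le\alpha_ie_i-(1-\alpha_i)\sigma/2=0.\qquad\square
$$

### 5.2 Regret Decomposition

The following lemma shows that calibration is not overly conservative.

**Lemma 10.** *In every block of a calibration epoch, $e_i\le2\,\mathrm{err}(\pi^o)+4\kappa(\pi^o)+4w(2^i)$.*

We have $J_f(\pi^a)-J_f(\pi^*)\le1$ and $1-\alpha_i=2\alpha_ie_i/\sigma$. Thus (5) yields

$$
J_f(\mu_i)-J_f(\pi^*)\le\alpha_i\big(\mathrm{err}(\pi^o)+\kappa(\pi^o)+4e_i/\sigma\big).
$$

Let $\mathcal K_s$ and $\mathcal K_c$ be the sets of search and calibration episodes. For $k\in\mathcal K_c$, let $i(k)$ be its block and $\alpha^{(k)}$ its weight. Lemma 10, (4), and the inequality $\alpha_i\kappa(\pi^o)\le\kappa(\mu_i)$ give

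$$
\frac{\mathrm{Regret}}H\le\underbrace{|\mathcal K_s|}_{\text{(I)}}+\mathcal O\Big(\frac1{\rho_0}\Big)\Bigg[\underbrace{\sum_{k\in\mathcal K_c}\alpha^{(k)}\mathrm{err}(\pi_k^o)}_{\text{(II)}}+\underbrace{\sum_{k=1}^K\kappa_k(\pi_k)}_{\text{(III)}}+\underbrace{\sum_{k\in\mathcal K_c}w(2^{i(k)})}_{\text{(IV)}}\Bigg].
$$

Term (I) pays for finding the anchor, and (II) is the planner's error. Term (III) comes from blending, and (IV) from measuring costs.

**Lemma 11.** *If $K\ge64D$, then*

$$
\text{(I)}\le\frac{106}{\Delta_0}\,\text{(III)},\qquad
\text{(II)}\le\mathcal O(\sqrt{DK}L^3)+4\,\text{(III)},
$$

$$
\text{(III)}=\mathcal O(HSDL^2/\rho_0),\qquad
\text{(IV)}=\mathcal O(\sqrt{DK}L).
$$

Since $\Delta_0\le\rho_0$, it follows that

$$
\frac{\mathrm{Regret}}H=\mathcal O\Big(\frac{\sqrt{DK}L^3}{\rho_0}+\frac{HSDL^2}{\Delta_0\rho_0}\Big).
$$

For $K<64D$, the same bound follows from $\mathrm{Regret}/H\le K\le8\sqrt{DK}$. Substituting the definitions of $D$, $\Delta_0$ and $\rho_0$ proves Theorem 6. $\square$

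## 6 Conclusion

For tabular CMDPs with one constraint that must hold in every episode, the leading term of the minimax regret is $H^{2.5}\sqrt{SAK}/\rho$, up to logarithmic factors. An efficient algorithm attains it with Markov policies. With mixture policies, the second term is also determined, and it is $H^4SA/(\Delta\rho)$. For Markov policies, our second term is larger by a factor $HS$, and we do not know whether this factor is necessary.

## Appendix A. Related Work

**Cumulative Violation.** The union bound over sequences of doubling counts is due to Zhang et al. (2024), for unconstrained MDPs. Liu, Li and Yang (2025) brought it to CMDPs by discretizing the Lagrange multiplier. Theorem 2 uses both ideas. The results of Liu, Li and Yang concern cumulative violation and the final policy, and they allow unsafe episodes during learning.

**Hard Violation.** Searching over a multiplier within each episode appears in Ghosh et al. (2024), and bisection in Kitamura et al. (2025). Zhou (2026) returns the slightly infeasible endpoint to control both reward and cost, as our planner does. These works study linear CMDPs.

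**Zero Violation.** The form of the mixing weight in COPE-Mix comes from Stradi et al. (2025). Zuo and Stradi (2026) weight errors by the execution probability and search safely for a policy with a large margin. We use both of these ideas. Li et al. (2023) attain the leading term $\sqrt{H^3SAK}$ under episode-wise constraints when the constraint is a lower bound on the reward itself, so that the optimal policy is strictly safe.

**Other Tools.** The total-variance argument follows Azar et al. (2017), and Yu et al. (2025) use it with a $K$-dependent bonus of order $1/n$. Optimism through a fictitious absorbing state goes back to Brafman and Tennenholtz (2002) and Szita and Lőrincz (2008). Lemma 15 is a form of the known subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024), and we include a proof. Our lower bound adapts the tree of Domingues et al. (2021). The amplification of cost errors by the inverse Slater margin appears in the lower bound of Vaswani et al. (2022).

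## Appendix B. Good Event

For each $x$, draw $K$ independent observations in advance, and let the $i$th visit to $x$ reveal the $i$th observation. This does not change the law of the interaction. Write $\widehat P_{x,n}$ and $\widehat\ell_n(x)$ for the estimates from the first $n$ observations.

A *transcript* is a sequence $\omega=(n^j,z^j)_{j\le t}$ with $t\le T$. Here $z^j\in\{0,\dots,M^3\}$, and the count vectors $n^j$ are nondecreasing in $j$, with entries in $\{0,1,2,4,\dots\}\cap[0,K]$. Every run produces a transcript, with one entry per epoch.

The count vectors are determined by listing, for each $x$ and each power of two, the first entry (if any) at which that power is reached. The set $\Omega$ of transcripts therefore satisfies

$$
|\Omega|\le T(T+1)^T(M^3+1)^T,\qquad\ln|\Omega|=\mathcal O(DL^2).
$$

Fix $\omega$. Let $W^{j,\ell}$ be the value function (2) for the loss $\ell$ and the policy $\pi[z^j]$, with everything computed from the counts $n^j$. For $x=(s,a,h)$, define

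$$
Z_x^\omega=\max_{j,\ell}\Big[\eta\,n^j(x)\Big(\big|(\widehat P_{x,n^j(x)}-P_x)W^{j,\ell}_{h+1}\big|-\eta\operatorname{Var}_{P_x}(W^{j,\ell}_{h+1})\Big)\Big]_+,
$$

where terms with $n^j(x)=0$ are zero.

Let $W_h^*\in[1,2]$ be one plus the true expected loss of $\pi^*$ from step $h$ onward, and let $\phi(v)=\eta^{-1}\ln(1+\eta v)$. The event $\mathcal E$ is that (1) and the following statements hold for all $x$, all $n\in[K]$, both losses, and all $\omega\in\Omega$.

- **(E1)** $|\widehat\ell_n(x)-\ell(x)|\le H^{-1}\sqrt{L/n}$. This bound is at most $\eta/H+L/(\eta n)$.
- **(E2)** $\mathrm{KL}(\widehat P_{x,n}\Vert P_x)\le SL/n$.
- **(E3)** $\widehat P_{x,n}\phi(W^*_{h+1})\le\phi(P_xW^*_{h+1})+L/(\eta n)$.
- **(E4)** $\sum_xZ_x^\omega\le D\ln(1+4T)+\ln|\Omega|+L=\mathcal O(DL^2)$.
- **(E5)** $\sum_kq^{\pi_k}(x)/\max\{1,n_k(x)\}\le2(2+\log_2K)+2L=\mathcal O(L)$.

**Proof of Lemma 1.** We use facts (F1)–(F3) from Appendix F.

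By (F1), (E1) fails with probability at most $4DKe^{-L}$. By (F2), (E2) fails with probability at most $DK((K+1)e^{-L})^S\le2DK^2e^{-L}$.

For (E3), let $s_1',\dots,s_n'$ be the sampled successors of $x$. The product

$$\prod_{i\le n}\frac{1+\eta W^*_{h+1}(s_i')}{1+\eta P_xW^*_{h+1}}$$

has mean one. Markov's inequality bounds the total failure probability by $2DKe^{-L}$.

For (E4), fix $\omega$ and $h$, and condition on all observations drawn for steps after $h$. The policies $\pi[z^j]$ come from backward induction with fixed counts and multipliers. Every $W^{j,\ell}_{h+1}$ is therefore determined by the conditioning. For any fixed $W$ with values in $[0,2]$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$
\mathbb E\exp\Big(\pm\eta n(\widehat P_{x,n}-P_x)W-\eta^2n\operatorname{Var}_{P_x}(W)\Big)\le1.
$$

Bounding a maximum by a sum, the conditional mean of $e^{Z_x^\omega}$ is at most $1+4T$. The variables $Z_x^\omega$ at step $h$ are conditionally independent, and those at later steps are determined by the conditioning. Integrating out steps $1,2,\dots,H$ in turn gives

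$$\mathbb E\exp\Big(\sum_xZ_x^\omega\Big)\le(1+4T)^D.$$

By Markov's inequality and a union bound over $\Omega$, (E4) fails with probability at most $e^{-L}$.

For (E5), $x$ is visited at most $\max\{1,n\}$ times while its rounded count equals $n$. The sum of $1/\max\{1,n_k(x)\}$ over the actual visits is thus at most $2+\log_2K$. By (F3), (E5) fails with probability at most $De^{-L}$.

Finally, $G_k$ is a $[0,1]$-valued variable plus an average of $H$ noise terms. Given the past, $G_k-J_g(\pi_k)$ has moment generating function at most $\exp(t^2/8+t^2/(4H))\le e^{t^2/2}$. By (F1), (1) fails with probability at most $2K^2e^{-L}$.

These probabilities sum to at most $12DK^2e^{-L}$. $\square$

## Appendix C. Missing Proofs for Section 3

We work on $\mathcal E$ throughout.

### C.1 The Optimistic Planner

**Lemma 12.** *In every epoch, $\widehat J(\pi^*)\le J(\pi^*)+5\eta$.*

**Proof.** On $[0,2]$, the function $\phi$ is concave and satisfies $v-2\eta\le\phi(v)\le v$ and $\phi'\ge1-2\eta$. Let $\psi_h=2\eta+3\eta(H+1-h)/H$. We show by backward induction that

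$$\widehat W_h^{\pi^*}\le\phi(W_h^*)+\psi_h.$$

This holds at $H+1$. For the inductive step, we claim that

$$
\widehat\ell(x)+(1-b(x))\widehat P_x\widehat W^{\pi^*}_{h+1}\le\phi\big(\ell(x)+P_xW^*_{h+1}\big)+\psi_h.\tag{7}
$$

If $b(x)=1$, the left side is at most one and the right side is at least one. Otherwise $b(x)=2L/(\eta n(x))$. Since $\phi(W^*_{h+1})+\psi_{h+1}\ge1$, the left side is at most

$$
\widehat\ell(x)+\widehat P_x\phi(W^*_{h+1})+\psi_{h+1}-b(x)\le\ell(x)+\frac\eta H+\phi(P_xW^*_{h+1})+\psi_{h+1},
$$

where we used (E1) and (E3). The bounds $\phi'\ge1-2\eta$ and $\ell(x)\le1/H$ now give (7).

Averaging (7) over $\pi^*$ and applying Jensen's inequality completes the induction. The lemma follows from $\psi_1=5\eta$ and $\phi(v)\le v$. $\square$

**Lemma 13.** *In every epoch, $\widehat J_f(\pi^o)\le J_f(\pi^*)+6\eta$ and $\widehat J_g(\pi^o)\le c+7\eta$.*

**Proof.** As a function of $\lambda$, an optimal action value for $\widehat J_f+\lambda\widehat J_g$ is a minimum of affine functions with slopes in $[0,2]$. An action that is greedy for $\lambda_{i+1}$ is therefore within $2/M$ of greedy for $\lambda_i$. Summing over steps, $\pi[iM+j]$ minimizes $\widehat J_f+\lambda_i\widehat J_g$ to within $2H/M\le\eta$.

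The action distributions of $\pi[z]$ and $\pi[z+1]$ differ by at most $1/M$ in total variation. Their values therefore differ by at most $2H/M\le\eta$.

The policy $\pi[M^3]$ minimizes $\widehat J_f+M\widehat J_g$, and $\widehat J_f\in[-1,1]$. By Lemma 12,

$$\widehat J_g(\pi[M^3])\le\widehat J_g(\pi^*)+2/M\le c+6\eta,$$

so $M^3$ is not high.

If $0$ is not high, then $\pi^o$ minimizes $\widehat J_f$, and both claims follow from Lemma 12. Otherwise $\pi^o=\pi[z]$, where $z$ is high and $z+1$ is not. Then $\widehat J_g(\pi^*)<\widehat J_g(\pi^o)\le c+7\eta$. Near-optimality for a nonnegative multiplier gives $\widehat J_f(\pi^o)\le\widehat J_f(\pi^*)+\eta$, and Lemma 12 finishes the proof. $\square$

**Proof of Theorem 2.** Let $\omega$ be the realized transcript, and set

$$
\xi_k(x)=\min\Big\{1,\frac{5L+Z_x^\omega}{\eta\,n_k(x)}\Big\}.
$$

By (E5) and then (E4),

$$
\sum_k\langle q^{\pi_k},\xi_k\rangle\le\frac{\mathcal O(L)}\eta\sum_x(5L+Z_x^\omega)=\mathcal O(DL^3/\eta).
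$$

Now fix an episode and a loss. Write $W=\widehat W^{\pi^o}$ and $q=q^{\pi^o}$, and let

$$
\varepsilon(x)=\big[\widehat\ell(x)+(1-b(x))\widehat P_xW_{h+1}\big]-\big[\ell(x)+P_xW_{h+1}\big].
$$

Then

$$
W_h(s)-\sum_a\pi^o(a\mid s,h)P_xW_{h+1}=\sum_a\pi^o(a\mid s,h)\big(\ell(x)+\varepsilon(x)\big).\tag{8}
$$

Telescoping (8) gives $\widehat J(\pi^o)-J(\pi^o)=\langle q,\varepsilon\rangle$.

Both brackets in $\varepsilon(x)$ lie in $[0,2]$, so $|\varepsilon(x)|\le2$. Also,

$$|\varepsilon(x)|\le|\widehat\ell(x)-\ell(x)|+2b(x)+|(\widehat P_x-P_x)W_{h+1}|.$$

Combining these two bounds with (E1) and the definition of $Z_x^\omega$, we get

$$
|\varepsilon(x)|\le\eta/H+\eta\operatorname{Var}_{P_x}(W_{h+1})+2\xi(x).
$$

Let $R=\langle q,|\varepsilon|\rangle$. Lemma 14 and (8) give $\sum_xq(x)\operatorname{Var}_{P_x}(W_{h+1})\le1+4(1+R)$. Hence $R\le6\eta+4\eta R+2\langle q,\xi\rangle$. Since $\eta\le1/8$,

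$$|\widehat J(\pi^o)-J(\pi^o)|\le R\le12\eta+4\langle q,\xi\rangle.$$

Lemma 13 completes the proof. $\square$

### C.2 Blending

**Proof of Theorem 4.** Extend $P$ by making $\dagger$ absorbing. For a trajectory $\tau=(s_1,a_1,\dots,s_{H+1})$, let $\pi(\tau)$ be the product of its action probabilities. Let $P(\tau)$ and $\bar P(\tau)$ be $p(s_1)$ times the products of its transition probabilities in the two models. The trajectory laws are then $\pi P$ and $\pi\bar P$. Using the Euclidean norm over trajectories, set

$$d(\pi)=\big\|\sqrt{\pi P}-\sqrt{\pi\bar P}\big\|.$$

If $u(x)<1$, Jensen's inequality and (E2) give

$$\sum_{s'}\sqrt{P_x(s')\widehat P_x(s')}\ge e^{-u(x)/2}\ge1-u(x)/2.$$

Since $\sqrt{1-u}\ge1-u$, it follows that $1-\sum_{s'}\sqrt{P_x(s')\bar P_x(s')}\le2u(x)$. This is also true when $u(x)=1$. Apply Lemma 15 in both directions, and note that $\dagger$ is unreachable under $P$. We obtain

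$$
U(\pi)\le d(\pi)^2\le24\min\{U(\pi),\langle q^\pi,u\rangle\}.\tag{9}
$$

In particular, (E5) gives $\sum_kU_k(\pi_k)\le24\sum_k\langle q^{\pi_k},u_k\rangle=\mathcal O(SDL^2)$.

*Part (a).* Let $\ell(\tau)\in[0,1]$ be the total mean loss along $\tau$, and define

$$\Phi(\pi)=J(\pi)-\langle\bar q^\pi,\ell\rangle=\sum_\tau\ell(\tau)\pi(\tau)\big(P(\tau)-\bar P(\tau)\big).$$

The total variation distance between the two laws is at most $d(\pi)$, so $|\Phi(\pi)|\le5\sqrt{U(\pi)}$.

By (E1) and clipping, $|\widehat\ell-\ell|\le\sqrt u/H$. Cauchy–Schwarz gives $\langle\bar q^\pi,|\widehat\ell-\ell|\rangle\le\sqrt{U(\pi)}$. Therefore

$$|J(\pi)-\bar J(\pi)|\le6\sqrt{U(\pi)}\le\theta+9U(\pi)/\theta\le\theta+\kappa(\pi).$$

*Part (b).* By symmetry, assume $\beta=1-\alpha\le1/2$, and write $U=U(\mu)$. By (3), $U(\pi)\le2U$ and $\beta U(\pi')\le U$. Also by (3), the quantity to be bounded is

$$
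\alpha\big(\Phi(\mu)-\Phi(\pi)\big)+\beta\big(\Phi(\mu)-\Phi(\pi')\big).
$$

The second term has absolute value at most $5\beta\sqrt U+5\beta\sqrt{U(\pi')}\le10\sqrt{\beta U}$.

For the first term, put

$$t=\big\|(\sqrt\mu-\sqrt\pi)\sqrt{\bar P}\big\|,\qquad d_+=d(\mu)+d(\pi)\le13\sqrt U.$$

Factoring both differences of squares and applying Cauchy–Schwarz gives

$$
\begin{aligned}
|\Phi(\mu)-\Phi(\pi)|&\le\sum_\tau|\mu(\tau)-\pi(\tau)|\,|P(\tau)-\bar P(\tau)|\\
&\le\big\|(\sqrt\mu-\sqrt\pi)(\sqrt P+\sqrt{\bar P})\big\|\cdot\big\|(\sqrt\mu+\sqrt\pi)(\sqrt P-\sqrt{\bar P})\big\|\\
&\le(2t+d_+)\,d_+ .
\end{aligned}
$$

The last step uses $\sqrt P+\sqrt{\bar P}=2\sqrt{\bar P}+(\sqrt P-\sqrt{\bar P})$ and the triangle inequality.

To bound $t$, write $\bar q(s,h)=\sum_a\bar q(s,a,h)$. Wherever $\bar q^\mu(s,h)>0$, the policy $\mu$ can be implemented by consulting $\pi'$ with probability $\beta\bar q^{\pi'}(s,h)/\bar q^\mu(s,h)$ and consulting $\pi$ otherwise. In the monitoring model, the expected number of consultations of $\pi'$ is at most $\beta H$.

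By coupling, $\mu\bar P$ and $\pi\bar P$ are within $\beta H$ in total variation, so $t^2\le2\beta H$. The two terms together are therefore at most

$$47\sqrt{\beta HU}+169U\le\beta\theta+1000HU/\theta.$$

*Part (c).* For $y,y'\ge0$, we have $y\le2y'+2(\sqrt y-\sqrt{y'})^2$. The sum of $\xi$ along a trajectory lies in $[0,H]$. Hence

$$
\langle q^\pi,\xi\rangle\le2\langle\bar q^\pi,\xi\rangle+2Hd(\pi)^2,\qquad
\langle\bar q^\mu,\xi\rangle\le2\langle q^\mu,\xi\rangle+2Hd(\mu)^2.
$$

Using $\alpha\bar q^\pi\le\bar q^\mu$ and (9), we conclude that

$$\alpha\langle q^\pi,\xi\rangle\le4\langle q^\mu,\xi\rangle+144HU(\mu)\le4\langle q^\mu,\xi\rangle+\kappa(\mu).\qquad\square$$

## Appendix D. Detailed Proofs for the Regret Analysis

### D.1 Markov Policies

**Proof of Lemma 10.** Write $\epsilon=\mathrm{err}(\pi^o)$, $\kappa_o=\kappa(\pi^o)$ and $w_i=w(2^i)$. Theorem 4(a) and $B_i\le B_0$ give

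$$e_i\le e_0\le\epsilon+3\kappa_o+2\theta.\tag{10}$$

This proves the claim for $i=0$. By (6) and $1/\alpha_i=1+2e_i/\sigma$,

$$e_{i+1}\le\epsilon+3\kappa_o+2w_i+4(w_i+4\theta)e_i/\sigma.\tag{11}$$

Use (10) if $w_i\ge\theta$, and use (11) with $\theta=\sigma/100$ otherwise. In both cases,

$$e_{i+1}\le\epsilon+3\kappa_o+2w_i+e_i/5.$$

The inductive hypothesis now gives $e_{i+1}\le1.4\epsilon+3.8\kappa_o+2.8w_i$. Since $2.8w_i=2.8\sqrt2\,w_{i+1}\le4w_{i+1}$, the induction closes. $\square$

**Proof of Lemma 11.** By (4), $\theta\ge\rho_0/200$ in every epoch. The last statement of Theorem 4 therefore gives the bound on (III).

In a search episode, either $\pi_k=\pi_b$ and $\kappa(\pi_k)>\Delta_0/2$, or

$$
\kappa(\pi_k)\ge\alpha\kappa(\pi^a)=\frac{\Delta_0\kappa(\pi^a)}{\Delta_0+6\kappa(\pi^a)}\ge\frac{\Delta_0}{106},
$$

because $\kappa(\pi^a)>\theta\ge\Delta_0/100$. This bounds (I).

In a calibration episode, Theorems 2 and 4(c) give

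$$\alpha^{(k)}\mathrm{err}(\pi_k^o)\le19\eta+16\langle q^{\pi_k},\xi_k\rangle+4\kappa_k(\pi_k).$$

Summing with $\eta=\sqrt{D/K}$ bounds (II).

The $t$th episode of a calibration epoch lies in a block with $2^i>t/2$, so $w(2^i)\le2\sqrt{L/t}$. An epoch of length $m$ contributes at most $4\sqrt{Lm}$. By Cauchy–Schwarz, $\text{(IV)}\le4\sqrt{LTK}=\mathcal O(\sqrt{DK}L)$. $\square$

### D.2 Mixture Policies

**Proof of Theorem 7.** In one call of Run, the planner sees only the trials. They can therefore be coupled with an initial segment of an ordinary $K$-episode interaction in which the proposal is always played.

For each call, we assume $\mathcal E$ for that interaction. We also assume the conclusion of (F3) for the two sequences

$$\mathbf 1\{k\text{ is a trial}\}\qquad\text{and}\qquad\mathbf 1\{k\text{ is a trial}\}\,\frac{\mathrm{err}(\pi_k^o)+e_k}2,$$

where $k$ ranges over the episodes of the call. Here $\mathrm{err}$ and $\pi^*$ refer to the objective of that call. At most $K$ calls begin, so the total failure probability is at most $K(12DK^2+2)e^{-L}\le\delta$. Every value of $\eta$ used is admissible, since round $j\ge4$ begins only if $4^{j-1}\le K$.

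*A single call.* Suppose that $J_g(\nu)\le c-\sigma$. By (1), when the current epoch has had $t$ trials,

$$J_g(\pi^o)-c\le e\le\mathrm{err}(\pi^o)+4\sqrt{L/(t+1)}.$$

The mixture is safe, because its cost minus $c$ is at most $\alpha e-(1-\alpha)\sigma=0$.

By Theorem 2, the sum of $\mathrm{err}(\pi^o)$ over the trials is

$$\mathcal O(\eta N+DL^3/\eta)=\mathcal O(\sqrt{DN}L^3).\tag{12}$$

The terms $4\sqrt{L/(t+1)}$ sum over the trials to at most $8\sqrt{LTN}$. By (F3), the sums over all episodes of the call satisfy

$$
\sum_k\alpha_k\big(\mathrm{err}(\pi_k^o)+e_k\big)=\mathcal O(\sqrt{DN}L^3),\qquad\sum_k\alpha_k\le2N+2L.\tag{13}
$$

*Phase 1.* The objective is $\ell_g$, so $\mathrm{err}(\pi)=J_g(\pi)-(c-\rho_0)$. For a completed round, (1) and (12) give an absolute constant $C$ such that

$$\rho_0-C2^{-j}L^3\le\sigma_j\le c-J_g(\nu_j).$$

If the round passes its test, then $\nu_j$ is a valid input for Phase 2, and $\sigma_j\ge\rho_0/(1+CL^3)$. If it fails, then $2^j<(1+CL^3)/\rho_0$. Thus every round that begins has $2^j=\mathcal O(L^3/\rho_0)$.

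Since $1=\alpha_k(1+e_k/\Delta_0)$, (13) bounds the length of round $j$ by $\mathcal O(4^jD+2^jDL^3/\Delta_0)$. Summing over $j$, Phase 1 lasts $\mathcal O(DL^6/(\Delta_0\rho_0))$ episodes, each with regret at most $H$.

*Phase 2.* The regret of episode $k$, divided by $H$, is at most

$$\alpha_k\,\mathrm{err}(\pi_k^o)+1-\alpha_k=\alpha_k\big(\mathrm{err}(\pi_k^o)+e_k/\sigma_j\big).$$

For $K\ge64D$, (13) bounds the sum by $\mathcal O(\sqrt{DK}L^6/\rho_0)$. For $K<64D$, the trivial bound $K\le8\sqrt{DK}$ suffices. Adding the two phases proves the theorem. $\square$

## Appendix E. Proof of the Lower Bound

**Proof of Theorem 8.** Let $H_1=\lfloor H/2\rfloor$ and $H_2=\lceil H/2\rceil$. Set $\bar C=H_2/2$, $\gamma=\Delta/H_2$ and $r=\rho/H_2\le1/4$. The parameters $\epsilon\in(0,2r]$ and $\gamma'\in\{\gamma,r\}$ are chosen below. There is no observation noise.

*The instances.* Let $d_0$ be the largest integer with $2^{d_0+1}+1\le S$. The states consist of a complete binary tree of depth $d_0$, two absorbing states $s_+$ and $s_-$, and possibly some unreachable states. The agent starts at the root. At an internal node, action 1 moves left and every other action moves right.

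At a leaf, action 1 stays in place. An *arm* is a triple consisting of a leaf, an action other than 1, and a step in $\{d_0+1,\dots,H_1\}$. Since $2^{d_0}\ge S/4$ and $d_0\le H/4-1$, the number of arms is

$$m=2^{d_0}(A-1)(H_1-d_0)\ge SAH/32\ge96.$$

In instance $0$, each arm leads to $s_+$ with probability $1/2+r$ and to $s_-$ otherwise. Instance $i\in[m]$ lowers this probability by $\epsilon$ for arm $i$ alone.

There are no rewards or costs in the first $H_1$ steps. In each of the last $H_2$ steps the state stays fixed, and the payments are as follows.

| State | Reward | Cost |
|---|---|---|
| $s_+$ | $1$ | $1$ |
| $s_-$ | $1$ | $0$ |
| leaf, action 1 | $0$ | $1/2-\gamma$ |
| leaf, other actions | $0$ | $1/2-\gamma'$ |

The baseline always takes action 1, and its cost is $\bar C_b=\bar C-\Delta$.

Let $y_k(i)$ be the probability that $\pi_k$ pulls arm $i$, and let $y_k=\sum_iy_k(i)\le1$. These are the same functions of $\pi_k$ in every instance. The expected reward of $\pi_k$ is $H_2y_k$. If $\pi_k$ is safe in instance $i$, then

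$$ry_k-\epsilon y_k(i)\le\gamma'(1-y_k).\tag{14}$$

*An information bound.* Let $1\le K'\le K$ and $1/2\le n\le m/(144\epsilon^2)$. Let $\tau$ be the first $k$ with $y_1+\dots+y_k\ge n$, capped at $K'$. We claim that some $i\in[m]$ satisfies

$$\mathbb P_i\Big(\sum_{k\le\tau}y_k(i)<n/4\Big)\ge\frac12.\tag{15}$$

Let $F_i$ be the complementary event. Since $\sum_{k\le\tau}y_k\le n+1\le3n$, at most 12 of the events $F_i$ occur together.

All arm probabilities lie in $[1/4,3/4]$, so one pull of arm $i$ contributes at most $6\epsilon^2$ to the relative entropy of instance $0$ with respect to instance $i$. By the chain rule, the relative entropy of the histories stopped at $\tau$ is at most $6\epsilon^2\,\mathbb E_0\sum_{k\le\tau}y_k(i)$. Pinsker's and Jensen's inequalities give

$$\frac1m\sum_i\mathbb P_i(F_i)\le\frac{12}m+3\epsilon\sqrt{\frac nm}\le\frac12,$$

which proves (15). In each case below, we take this instance $i$ and suppose that the event in (15) occurs with zero violation.

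*The first term.* Take $\gamma'=r$, $\epsilon=\min\{r,\sqrt{m/K}/12\}$, and $n=K'=K$. Then $\tau=K$, and the Slater margin is $\rho$.

Consider the Markov policy that pulls arm $i$ with probability $r/(2r-\epsilon)\ge1/2+\epsilon/(4r)$, and otherwise stays at the leaf and pays $1/2-r$ per step. Its cost is exactly $\bar C$. On the other hand, (14) gives $y_k\le1/2+\epsilon y_k(i)/(2r)$. Hence

$$
\mathrm{Regret}\ge\frac{H_2\epsilon K}{8r}=\Omega\Big(\min\Big\{HK,\frac{H^{2.5}\sqrt{SAK}}\rho\Big\}\Big).\tag{16}
$$

*The second term.* Suppose that $\Delta\le\rho/4$. Take $\gamma'=\gamma$, $\epsilon=2r$, and

$$K'=\min\Big\{K,\Big\lfloor\frac m{1152\gamma r}\Big\rfloor\Big\},\qquad n=\max\Big\{\frac12,\frac{2K'\gamma}r\Big\}.$$

The bounds $m\ge96$, $r\le1/4$ and $\gamma\le r/4$ imply $K'\ge1$, $n\le K'/2$ and $n\le m/(144\epsilon^2)$. Always pulling arm $i$ attains both the minimum cost $\bar C-\rho$ and the maximum reward $H_2$. Thus the Slater margin is $\rho$, and every episode has nonnegative regret.

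By (14), $y_k\le2y_k(i)+\gamma/r$, so

$$\sum_{k\le\tau}y_k<n/2+K'\gamma/r\le n.$$

It follows that $\tau=K'$ and $\sum_{k\le K'}y_k<K'/2$. Therefore

$$
\mathrm{Regret}\ge\frac{H_2K'}2=\Omega\Big(\min\Big\{HK,\frac{H^4SA}{\Delta\rho}\Big\}\Big).\tag{17}
$$

If $\Delta>\rho/4$, bound the minimum in (17) by the geometric mean of its arguments, which is at most $2H^{2.5}\sqrt{SAK}/\rho$. In that case, (16) already implies a bound of the order in (17).

Choosing the construction with the larger bound proves the theorem. $\square$

## Appendix F. Technical Lemmas and Concentration Inequalities

**Lemma 14.** *Let a trajectory be generated by a Markov policy and a kernel $Q$, and write $x_h=(s_h,a_h,h)$. Let $W_1,\dots,W_{H+1}$ be functions of the state with values in $[0,\Lambda]$, and put $r_h(s)=W_h(s)-\sum_a\pi(a\mid s,h)Q_xW_{h+1}$. Then*

$$
\sum_{h=1}^H\mathbb E\operatorname{Var}_{Q_{x_h}}(W_{h+1})\le\mathbb EW_{H+1}(s_{H+1})^2+2\Lambda\sum_{h=1}^H\mathbb E|r_h(s_h)|.
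$$

**Proof.** By Jensen's inequality over the action, the $h$th summand is at most

$$
\mathbb EW_{h+1}(s_{h+1})^2-\mathbb E\big(W_h(s_h)-r_h(s_h)\big)^2
\le\mathbb EW_{h+1}(s_{h+1})^2-\mathbb EW_h(s_h)^2+2\Lambda\,\mathbb E|r_h(s_h)|.
$$

Summing over $h$ gives the claim. $\square$

**Lemma 15.** *Let $\mathbb Q$ and $\mathbb Q'$ be the trajectory laws of one Markov policy under kernels $Q$ and $Q'$, with a common initial distribution. Let $\mathsf h(x)=1-\sum_{s'}\sqrt{Q_x(s')Q'_x(s')}$ and $\Gamma=\sum_h\mathbb E_{\mathbb Q}\mathsf h(x_h)$. Then $\|\sqrt{\mathbb Q}-\sqrt{\mathbb Q'}\|^2\le12\Gamma$.*

**Proof.** Let $W_h(s)\in[0,1]$ be one minus the Hellinger affinity of the two continuation laws from $(s,h)$. Then $W_{H+1}=0$ and

$$
W_h(s)=\sum_a\pi(a\mid s,h)\Big[\mathsf h(x)+\sum_{s'}\sqrt{Q_x(s')Q'_x(s')}\,W_{h+1}(s')\Big].
$$

With $v=Q_xW_{h+1}$, the bracket minus $v$ equals

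$$
\mathsf h(x)(1-v)+\sum_{s'}\sqrt{Q_x(s')}\Big(\sqrt{Q'_x(s')}-\sqrt{Q_x(s')}\Big)\big(W_{h+1}(s')-v\big).
$$

By Cauchy–Schwarz, its absolute value is at most $\mathsf h(x)+\sqrt{2\mathsf h(x)\operatorname{Var}_{Q_x}(W_{h+1})}$.

Let $R=\sum_h\mathbb E_{\mathbb Q}|r_h(s_h)|$, with $r_h$ as in Lemma 14. That lemma and Cauchy–Schwarz give

$$R\le\Gamma+2\sqrt{\Gamma R}\le3\Gamma+R/2,$$

so $R\le6\Gamma$. By telescoping, $\|\sqrt{\mathbb Q}-\sqrt{\mathbb Q'}\|^2=2\,\mathbb EW_1(s_1)\le2R\le12\Gamma$. $\square$

We also use three standard facts. In (F1) and (F3), the sequence $(X_k)$ is adapted to a filtration $(\mathcal F_k)$.

**(F1)** Suppose that $\mathbb E[e^{tX_k}\mid\mathcal F_{k-1}]\le e^{vt^2/2}$ for all real $t$. For each fixed $n$, the Chernoff bound gives $|\sum_{k\le n}X_k|\le\sqrt{2vnL}$ with probability at least $1-2e^{-L}$.

**(F2)** The empirical law $\widehat P$ of $n$ independent draws from a law $P$ on $S$ points satisfies $\mathbb P(\mathrm{KL}(\widehat P\Vert P)>t)\le(n+1)^Se^{-nt}$ (Cover and Thomas, 2006, Theorem 11.2.1).

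**(F3)** If $X_k\in[0,1]$, then with probability at least $1-e^{-L}$, simultaneously for all $n$,

$$\sum_{k\le n}\mathbb E[X_k\mid\mathcal F_{k-1}]\le2\sum_{k\le n}X_k+2L.$$

This is Ville's inequality applied to $\exp\big(\sum_{k\le n}(\mathbb E[X_k\mid\mathcal F_{k-1}]/2-X_k)\big)$, which is a supermartingale because $e^{-y}\le1-y/2$ on $[0,1]$.
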